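# Open Category Detection with Near-Optimal False Alarm Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An open category detector should catch a prescribed fraction of "alien" inputs and raise as few false alarms as that allows. The PAC guarantee of Liu et al. (2018) meets the first requirement, given contaminated training data, a bound on the contamination, and a fixed alien distribution. We study detectors that are trained on clean data alone and face aliens drawn from adaptively chosen distributions of bounded density. A detection guarantee is then equivalent to a bound on the volume of the accepted region, and minimizing false alarms is the classical minimum-volume set problem. Known polynomial-time algorithms for that problem in $\mathbb R^d$ lose a volume factor of $\exp(\tilde O(\sqrt d))$ against the best ball, and a factor exponential in $d$ against the best well-conditioned ellipsoid. We remove these factors entirely. For fixed $\epsilon$, $k$ and $\kappa$, and for an arbitrary nominal distribution, our algorithm runs in polynomial time and meets the volume budget. Its false alarm rate is at most $\epsilon$ above that of the best union of $k$ ellipsoids of axis ratio at most $\kappa$ that meets the same budget.

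## 1. Introduction

A deployed classifier eventually meets inputs that belong to none of its training categories. A system that sorts insect specimens meets new species. A fraud filter meets schemes designed by people who have studied the filter. An open category detector guards such a classifier by accepting a region of feature space and raising an alarm everywhere else. Its user wants a guaranteed detection rate on aliens and, since alarms are costly, few alarms on nominal inputs.

Liu et al. (2018) gave a PAC guarantee on the detection rate. They threshold a given anomaly score using a clean sample and a sample in which a fraction $\alpha$ of the points are aliens. Their result leaves three matters open. It needs an upper bound on $\alpha$. It needs a stationary alien distribution, and they ask for a different kind of guarantee for adversarial aliens. It also gives no bound on the false alarm rate, which is inherited from the anomaly score.

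*Can an efficient algorithm guarantee its detection rate against adaptive aliens, without knowing $\alpha$, and provably minimize its false alarms?* Aliens must be restricted somehow, since an unrestricted adversary simply submits an accepted point. We restrict only their precision: each alien comes from a distribution of density at most $\rho$, chosen with full knowledge of the detector. A detector then catches a fraction $1-q$ of aliens exactly when the region it accepts has volume at most $q/\rho$.

The remaining task is to cover as much nominal mass as possible within a volume budget. This is statistically easy for simple regions, but it has been computationally out of reach even for a single ball. Previous algorithms overshoot the volume by factors that grow faster than any polynomial in the dimension. The miss probability is multiplied by the same factor, so those algorithms do not preserve the detection guarantee.

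We give a polynomial-time approximation scheme with no overshoot. It competes with unions of boundedly many well-conditioned ellipsoids, the regions that prototype and Mahalanobis detectors use to describe known categories. The nominal distribution can be anything.

The algorithm exploits the freedom to accept a region of a different shape from its competitors. Irregular data can hide the parameters of a good ellipsoid. We show that such data can be efficiently enclosed in a set of negligible volume, and so can be accepted almost for free. The remaining data locate every relevant ellipsoid to an accuracy independent of the dimension. A linear program over low-degree polynomials then removes the last constant factor.

## 2. Related Work

Blanchard et al. (2010) reduce novelty detection with contaminated data to Neyman–Pearson classification. They also show that no nontrivial distribution-free upper confidence bound on $\alpha$ exists. Adversarial test points have been studied in classification with abstention (Goldwasser et al., 2020; Goel et al., 2023; Yu & Blanchard, 2026), where the goal is to avoid wrong labels. El-Yaniv & Nisenson (2006) treat one-class classification as a game against the alien distribution. Our adversary is the smooth adaptive adversary of Haghtalab et al. (2021).

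Limiting the accepted volume is an old idea. It underlies the minimum-volume ellipsoid (Rousseeuw, 1985), one-class SVMs (Schölkopf et al., 2001), support vector data description (Tax & Duin, 2004), and open space risk (Scheirer et al., 2013). Scott & Nowak (2006) prove distribution-free bounds for minimum-volume sets, assuming the empirical problem can be solved. Efficient density estimators for Gaussian mixtures (Diakonikolas & Kane, 2025; Do & Dao, 2026) offer another route, but they assume that the data follow the model.

The closest work is by Gao, Shan, Srinivas and Vijayaraghavan, who pose the computational problem for arbitrary distributions. Against balls, coresets (Bădoiu et al., 2002) lose a volume factor of $\exp(\tilde O(d/\log d))$. Gao et al. (2025a) reduce this to $\exp(\tilde O(\sqrt d))$ by returning an ellipsoid, and prove intractability results for algorithms that must return a ball. The idea that a different output shape helps is theirs. Against ellipsoids of axis ratio $\kappa$, Gao et al. (2025b) return an ellipsoid that loses a factor $O(\kappa)^{\gamma d}$ in volume and $O(1/\gamma)$ in uncovered mass, for a parameter $\gamma$. These are the best guarantees we know of.

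Several of our tools have precedents. Splitting the data, shrinking a radius in rounds, and pruning a list come from list-decodable estimation (Charikar et al., 2017; Diakonikolas et al., 2018). That work assumes concentration of the inliers, which we do not have. Our semidefinite relaxation is modeled on the noncommutative Grothendieck inequality (Naor et al., 2014). Our linear program follows polynomial regression (Kalai et al., 2008) and its one-sided form (Kanade & Thaler, 2014). Its analysis uses polynomial majorants under subexponential tails, as in Kane et al. (2013).

## 3. Problem Setup

The learner receives a clean sample $S_0$ of i.i.d. draws from an unknown Borel distribution $D_0$ on $\mathbb R^d$. It outputs an acceptance region $R$. The *false alarm rate* is $D_0(R^c)$.

At test time an adversary may insert any number of aliens. Before each insertion it sees $D_0$, $S_0$, $R$ and the whole history. It chooses a distribution with Lebesgue density at most $\rho$, and the alien is drawn from that distribution. The *guaranteed detection rate* of $R$ is the smallest alarm probability the adversary can achieve. It equals
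$$1-\min\{1,\rho\operatorname{vol}(R)\}.$$
Indeed, the miss probability is at most $\min\{1,\rho\operatorname{vol}(R)\}$. Equality holds for the uniform distribution on a set of volume $1/\rho$ that contains $R$ or lies inside it. For $q\in(0,1)$, a target rate of $1-q$ is therefore equivalent to
$$\operatorname{vol}(R)\le V:=q/\rho .$$

A *$\kappa$-ellipsoid* is an ellipsoid whose longest axis is at most $\kappa$ times its shortest. Its center, orientation and size are arbitrary. Our benchmark is
$$\beta^*_{k,\kappa}(V)=\inf\{D_0(E^c): E\text{ is a union of at most }k\ \kappa\text{-ellipsoids},\ \operatorname{vol}(E)\le V\}.$$

Running times count operations on real numbers. Elementary functions, symmetric eigendecompositions, and Gaussian or uniform draws are treated as exact. Convex programs need only be solved approximately.

## 4. Algorithms for Open Category Detection

Rescale space so that the ball of radius $\sqrt d$ has volume $V$. For a parameter $\theta=(\mu,A)$ with $A\succ0$, define the anomaly score and its sublevel sets
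$$\ell_\theta(x)=(x-\mu)^\top A(x-\mu)-\log\det A-d,\qquad E_\theta(t)=\{x:\ell_\theta(x)\le t\}.$$
Put $s=d+\log\det A+t$. The set $E_\theta(t)$ is empty if $s<0$. Otherwise, since $s/d\le e^{s/d-1}$,
$$\operatorname{vol}E_\theta(t)=V(s/d)^{d/2}(\det A)^{-1/2}\le Ve^{t/2}.\tag{1}$$

So a point with a very negative score under *any* parameter is cheap to accept. The algorithm collects such points in a tiny set $T$. It also keeps a short list $\mathcal L$ that approximates every competitor ellipsoid with appreciable mass outside $T$. The appendices specify each step.

**Algorithm 1**

1. Set $T=\emptyset$ and initialize $\mathcal L$ by a crude clustering of the sample.
2. Repeat for $O(\log 2d)$ rounds:
   - Group the sample points by their best parameter in $\mathcal L$ and the size of their score.
   - Split each group recursively, using a semidefinite program to find parameters that lower the scores.
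   - Add to $T$ a small sublevel set for each resulting piece.
   - Extract candidate parameters from the pieces and prune them to a new list. This halves the squared error of the list.
3. Enclose the remaining relevant mass in a bounded number of ellipsoids $U_j$ of volume $O(V)$.
4. Fit a piecewise polynomial on the $U_j$ by linear programming, minimizing a hinge bound on false alarms under a volume constraint.
5. Round the polynomial to a set, and return the union of that set with $T$.

## 5. Finite Sample Guarantee

**Theorem 1.** *Fix $\epsilon\in(0,1)$, an integer $k\ge1$, and $\kappa\ge1$. For every $d$, $D_0$, $V>0$ and $\delta\in(0,1)$, Algorithm 1 uses time and samples polynomial in $d$ and $\log(1/\delta)$. It returns a set $R$ with a polynomial-time membership test such that, with probability at least $1-\delta$,*
$$\operatorname{vol}(R)\le V\qquad\text{and}\qquad D_0(R^c)\le\beta^*_{k,\kappa}(V)+\epsilon .$$
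*In particular, for $V=q/\rho$ the guaranteed detection rate of $R$ is at least $1-q$.*

Appendix A gives the proof. The detection guarantee holds for every alien, conditionally on the past, for as long as the detector is deployed.

The degree of the polynomial in Theorem 1 depends on $\epsilon$, $k$ and $\kappa$. Steps 1–3 alone give a constant volume factor with a running-time exponent that is an absolute constant. They also cover all competitors at once.

**Theorem 2.** *For $\epsilon\in(0,1)$ and $\kappa\ge1$ there is a constant $C=C(\epsilon,\kappa)$ with the following property. Using at most $C(d^3+\log(1/\delta))$ samples and $C\,(d\log(2/\delta))^{O(1)}$ time, Steps 1–3 return*

- *a union $T$ of at most $C\log^2(2d)$ ellipsoids, with $\operatorname{vol}(T)\le\epsilon V$, and*
- *at most $C$ ellipsoids $U_j$, each of volume at most $CV$.*

*With probability at least $1-\delta$, every $\kappa$-ellipsoid $E$ of volume at most $V$ satisfies*
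$$D_0\Big(E\setminus\big(T\cup\textstyle\bigcup_jU_j\big)\Big)\le\epsilon .$$

Appendix B gives the proof, which is the main technical part of the paper. The output ellipsoids are allowed to be empty or single points.

One can instead prescribe the false alarm rate and minimize the volume. This is the formulation of Gao et al. (2025a;b).

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and $\kappa\ge1$. Given $\beta\in(0,1)$ and samples from any $D_0$, one can find in time polynomial in $d$ and $\log(1/\delta)$ a set $R$ such that, with probability at least $1-\delta$, $D_0(R)\ge1-\beta-\epsilon$ and*
$$\operatorname{vol}(R)\le(1+\epsilon)\inf\{\operatorname{vol}(E):E\text{ is a }\kappa\text{-ellipsoid},\ D_0(E)\ge1-\beta\}.$$

Appendix C gives the proof. There is no conflict with the known hardness results, which restrict the output to a single ball or ellipsoid.

## 6. Summary

Against adaptive aliens of bounded density, a prescribed detection rate and a near-optimal false alarm rate can be achieved together in polynomial time. No contaminated sample, bound on $\alpha$, or model of the nominal data is needed. Equivalently, the minimum-volume set problem for balls and well-conditioned ellipsoids has an approximation scheme once the output may have another shape.

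The density bound replaces the assumptions of Liu et al. (2018) and is not implied by them. It is useful when nominal data are more concentrated than aliens can be. Some such condition is unavoidable: if $D_0$ itself has density at most $\rho$, the aliens can copy it.

Our constants, and the exponent in Theorem 1, grow very quickly with $1/\epsilon$, $k$ and $\kappa$. The result establishes polynomial-time solvability and does not yet give a practical method. We also leave open whether the bound on the axis ratio can be removed.

## A. Proof for Theorem 1

We assume Theorem 2 here. We use three published facts. In the first two, $Z$ is a polynomial of degree at most two, evaluated at a uniform point of the unit ball of $\mathbb R^d$, with $\|Z\|_2=1$.

- **(F1)** $\|Z\|_j\le j-1$ for all $j\ge2$. This is hypercontractivity on the sphere (Beckner, 1992). It applies because the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{d+2}$ are uniform in the ball.
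- **(F2)** $\Pr(|Z|\le\tau)\le C_0\sqrt\tau$ for an absolute constant $C_0$ (Carbery & Wright, 2001).
- **(F3)** For $c,\tau>0$ and bounded continuous $\varphi:\mathbb R\to\mathbb R$, some polynomial $P$ satisfies $|P(z)-\varphi(z)|\le\tau e^{c|z|}$ for all $z$. This is Bernstein's weighted approximation theorem; see Lubinsky (2007).

**Lemma 1.** *For every $k$ and $\xi>0$ there is an $r$, independent of $d$, with the following property. If $E$ is a union of $k$ ellipsoids, there is a polynomial $p\ge\mathbf 1_E$ of degree at most $r$ such that $p-\mathbf 1_E$ has mean at most $\xi$ on the unit ball. The absolute values of its coefficients sum to at most $(2d)^r$.*

*Proof.* Let $\tau\in(0,1)$ and $c=1/(66k)$. Choose a continuous $\varphi$ with $\mathbf 1_{z\le0}\le\varphi\le\mathbf 1_{z\le\tau}$, and take $P$ from (F3). Choose an even $m\ge\deg P$ with $3\cdot2^{-m}\le\tau$, and put
$$\Psi(z)=\sum_{j\le m,\ j\text{ even}}\frac{(11cz)^j}{j!}.$$
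We claim that $|P-\varphi|\le8\tau\Psi$ everywhere. Write $u=c|z|$.

If $u\le m$, the term of $\Psi$ with even $j\in(u-2,u]$ is at least $11^j\ge e^{u-2}$, which proves the claim. On this range we also have $|P|\le2e^m$. For $u\ge m$, Chebyshev's extremal inequality therefore gives $|P(z)|\le2e^m(2u/m)^m$. Hence $|P-\varphi|\le3\cdot2^{-m}(11u)^m/m!\le\tau\Psi$ there.

Thus $\Phi=P+8\tau\Psi$ satisfies $\varphi\le\Phi\le\varphi+16\tau e^{|z|/(6k)}$.

Write the ellipsoids as $\{Z_i\le0\}$ with $\|Z_i\|_2=1$. By (F1), $\mathbb E e^{|Z_i|/6}\le\sum_{j\ge0}(e/6)^j\le2$. So $\Phi(Z_i)$ and $\Phi(-Z_i)$ majorize $\mathbf 1_{Z_i\le0}$ and $\mathbf 1_{Z_i>0}$, and by (F2) each has $L^k$ error at most $\zeta=32\tau+(C_0\sqrt\tau)^{1/k}$. Set
$$p=\sum_{i=1}^k\Phi(Z_i)\prod_{j<i}\Phi(-Z_j)\ \ge\ \mathbf 1_E .$$
By Hölder's inequality the mean error is at most $k((1+\zeta)^k-1)$. This is at most $\xi$ for small $\tau$.

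It remains to bound the coefficients. Let $M$ be the maximum of $|Z_i|$ on the ball. The constant, linear and quadratic parts of $Z_i$ have absolute value, Euclidean norm and operator norm at most $M$, $M$ and $2M$. So $Z_i$ is $5M$-Lipschitz on the ball, and $|Z_i|\ge M/2$ on a sub-ball of radius $1/20$. Then (F1) with $j=d+1$ gives $M\le40d$. The coefficients of $Z_i$ have total size $(2d)^{O(1)}$, and the bound for $p$ follows for large enough $r$. ∎

We now prove the theorem with $12\epsilon$ in place of $\epsilon$, assuming $\epsilon<1/12$.

**The linear program.** Apply Theorem 2 with accuracy $\epsilon/k$, and move any degenerate $U_j$ into $T$. Let $U=\bigcup_jU_j$ and $W_j=U_j\setminus\bigcup_{i<j}U_i$.

Let $\mathcal P$ be the set of functions that vanish outside $U$ and are polynomial on each $W_j$. We impose the degree and coefficient bounds of Lemma 1 for $\xi=\epsilon/C^2$, in affine coordinates that make $U_j$ the unit ball. Define
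$$\operatorname{cost}(p)=\int p_+\,dx,\qquad\operatorname{loss}(p)=\mathbb E_{D_0}\big[\mathbf 1_{x\notin T}\,(1-p(x))_+\big].$$

Let $E$ be any competitor in the definition of $\beta^*=\beta^*_{k,\kappa}(V)$. Each of its ellipsoids has volume at most $V$, so $D_0(E\setminus(T\cup U))\le\epsilon$. Applying Lemma 1 in each $U_j$ gives $p^E\in\mathcal P$ with $p^E\ge\mathbf 1_{E\cap U}$ and
$$\operatorname{cost}(p^E)\le\operatorname{vol}(E)+\xi\sum_j\operatorname{vol}(U_j)\le(1+\epsilon)V,\qquad\operatorname{loss}(p^E)\le D_0(E^c)+\epsilon .$$

Estimate the cost from uniform draws in the $U_j$, and the loss from fresh clean data. Members of $\mathcal P$ are linear forms in polynomially many features bounded by one, with polynomially bounded coefficients. By Hoeffding's inequality on a net, polynomially many draws give errors at most $\epsilon V$ and $\epsilon$, uniformly on $\mathcal P$.

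Minimize the estimated loss to within $\epsilon$, subject to estimated cost at most $(1+2\epsilon)V$. This is a linear program, and every $p^E$ is feasible. Its solution $p$ has $\operatorname{cost}(p)\le(1+3\epsilon)V$ and $\operatorname{loss}(p)\le\beta^*+4\epsilon$. So $f=(1-5\epsilon)\min\{p_+,1\}$ satisfies
$$\int f\,dx\le(1-2\epsilon)V,\qquad\mathbb E_{D_0}[\mathbf 1_{x\notin T}(1-f)]\le\beta^*+9\epsilon .$$

**Rounding.** For a frequency $M>0$ and a shift $s$, let
$$R_s=\{x:\operatorname{frac}(Mx_1+s)<f(x)\}.$$
A line parallel to the first axis splits into boundedly many intervals on which $f$ is a clipped polynomial of degree at most $r$. So the total variation of $f$ on the line is at most a constant $v$. Within one period, $R_s$ has length at most $\sup f/M$. This exceeds the integral of $f$ over the period by at most $1/M$ times the oscillation of $f$ there. Hence
$$\operatorname{vol}(R_s)\le\int f\,dx+v\Sigma/M,$$
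where $\Sigma$ is the sum of the $(d-1)$-volumes of the projections of the $U_j$ along the first axis. Take $M\ge v\Sigma/(\epsilon V)$. Then $\operatorname{vol}(T\cup R_s)\le V$ for every $s$.

Among $\lceil1/\epsilon\rceil$ equally spaced shifts in $[0,1)$, each $x$ lies in $R_s$ for a fraction at least $f(x)-\epsilon$. So one of the sets $T\cup R_s$ has false alarm rate at most $\beta^*+10\epsilon$. Choosing among them on a fresh sample loses at most $2\epsilon$ more. Dividing $\delta$ among the sampling steps completes the proof. ∎

## B. Proof for Theorem 2

Let $K=\kappa^2$, and define
$$\Theta_K=\{(\mu,A):K^{-1}I\preceq A\preceq KI\},\qquad|\theta-\theta'|^2=|\mu-\mu'|^2+\|A-A'\|_F^2 .$$
Dilating a $\kappa$-ellipsoid to volume $V$ gives a set $E_\theta(0)$ with $\det A=1$ and $\theta\in\Theta_K$. It therefore suffices to cover the sets $E_\theta(0)$ with $\theta\in\Theta_K$.

Intermediate parameters may be badly conditioned. We compare them using
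$$J(\theta,\bar\theta)=\big\|(A+\bar A)^{-1/2}(A-\bar A)(A+\bar A)^{-1/2}\big\|_F^2+(\mu-\bar\mu)^\top(A^{-1}+\bar A^{-1})^{-1}(\mu-\bar\mu).$$

The *local coordinates* of $x$ at $\theta$ are $y=A^{1/2}(x-\mu)$. A *direction* is a pair $g=(B,b)$ of a symmetric matrix and a vector. Put
$$\|g\|^2=\|B\|_F^2+|b|^2,\qquad L_g(y)=y^\top By-\operatorname{tr}B+2b^\top y .$$
Call $g$ *$s$-bounded* if $\|B\|_{\rm op}\le1$ and $\|g\|^2\le3s$.

### B.1 Lowering scores

The first lemma shows that a better parameter, however distant, leaves a first-order signal. The signal decays only with the logarithm of the relative conditioning, which will be essential in Lemma 4.

**Lemma 2.** *Let $\bar A\preceq e^\lambda A$ with $\lambda\ge1$. Let $t>0$ and $s=t/(2\lambda)$. There is an $s$-bounded direction $g$ such that, in local coordinates at $\theta$, $L_g(y)\le-s$ whenever*
$$\ell_{\bar\theta}(x)<\ell_\theta(x)-t+J(\theta,\bar\theta)/4 .$$

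*Proof.* Put $\Gamma=A^{-1/2}\bar AA^{-1/2}$ and $m=A^{1/2}(\bar\mu-\mu)$. The eigenvalues of $\Gamma$ are $e^{u_i}$ with $u_i\le\lambda$, and
$$\ell_{\bar\theta}-\ell_\theta=(y-m)^\top\Gamma(y-m)-|y|^2-\sum_iu_i .$$
Let $f(u)=\min\{e^u-1,\,2u_+\}$. Let $F$ have the eigenvectors of $\Gamma$ and eigenvalues $f(u_i)$, so that $0\prec I+F\preceq\Gamma$. Define
$$g^*=(F,\,-(I+F)m),\qquad H=\sum_i(f(u_i)-u_i)+m^\top(I+F)m .$$
Replacing $\Gamma$ by $I+F$ in the quadratic form and expanding gives
$$L_{g^*}(y)+H\le\ell_{\bar\theta}(x)-\ell_\theta(x).\tag{2}$$

With $\omega(u)=\min\{u^2,|u|\}$, the following scalar bounds hold for $u\le\lambda$:
$$f(u)-u\ge\frac{\omega(u)}3,\quad f(u)^2\le4\lambda\,\omega(u),\quad|f(u)|\le2\lambda,\quad\tanh^2\frac u2\le\frac{\omega(u)}2,\quad1+f(u)\ge\frac{e^u}{1+e^u}.$$
For the first, use Taylor's theorem when $u\ge-1$ and convexity when $u<-1$. The others are immediate. They give $\|F\|_{\rm op}\le2\lambda$, $\|g^*\|^2\le12\lambda H$, and
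$$J(\theta,\bar\theta)=\sum_i\tanh^2(u_i/2)+m^\top\Gamma(I+\Gamma)^{-1}m\le2H .$$

By (2), the points in the statement have $L_{g^*}(y)\le-(t+H/2)$. Take $g=sg^*/(t+H/2)$. Its matrix part has operator norm at most $2\lambda s/t=1$. Since $(t+H/2)^2\ge2tH$, we also have $\|g\|^2\le6\lambda s^2/t=3s$. ∎

We cannot find this direction. We can, however, make comparable progress on some constant fraction of the points.

**Lemma 3.** *Let $\xi\in(0,1)$ and $c=\xi/4000$. There is a randomized polynomial-time procedure that takes a finite multiset $X$, a parameter $\theta$ and $s>0$. It either fails or returns $\theta'$ with $A'\succeq A/2$ such that $\ell_{\theta'}\le\ell_\theta-cs$ on at least $c|X|$ points. If some $s$-bounded $g$ has $L_g\le-s$ on at least $\xi|X|$ points, the procedure succeeds with probability at least $1/20$.*

*Proof.* For $M\succ0$ and a vector $v$, the parameter $\theta'=(\mu-A^{-1/2}M^{-1}v,\ A^{1/2}MA^{1/2})$ satisfies
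$$\ell_{\theta'}-\ell_\theta=y^\top(M-I)y+2v^\top y+v^\top M^{-1}v-\log\det M.\tag{3}$$

Consider centered Gaussian random directions $G=(B,b)$ with
$$W:=\mathbb EB^2\preceq I,\qquad\mathbb E\|G\|^2\le3s .$$
Put $\sigma_y^2=\mathbb EL_G(y)^2$, and maximize the average over $X$ of $\min\{\sigma_y^2,s^2\}$. The quantities $W$, $\mathbb E\|G\|^2$ and $\sigma_y^2$ are linear in the covariance of $G$, so this is a semidefinite program.

Under the hypothesis, a standard normal multiple of $g$ is feasible and has value at least $\xi s^2$. So we can find a feasible $G$ with value at least $\xi s^2/2$. The set $X_1$ of points with $\sigma_y^2\ge\xi s^2/4$ then has at least $\xi|X|/4$ members.

*Case 1: at least half of $X_1$ has $y^\top Wy\ge6s$.* Take $M=I-W/2$ and $v=0$. We have $-\log\det M\le\frac34\operatorname{tr}W\le\frac94s$. So (3) is at most $-\frac34s$ on those points.

*Case 2: at least half of $X_1$ has $y^\top Wy<6s$.* Draw $G$, and with $\tau=\sqrt\xi/960$ take
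$$M=I+\tau B+\tau^2B^2\succeq\tfrac34I,\qquad v=\tau b .$$
For all real $u$ we have $\log(1+u+u^2)\ge u-u^2$. So (3) is at most
$$\tau L_G(y)+\tau^2Z_y,\qquad\text{where } Z_y=|By|^2+2\|G\|^2 .$$
At each point in question, $\mathbb EZ_y\le12s$, so $\Pr(Z_y>240s)\le0.05$. Also $\Pr(L_G(y)\le-\sigma_y)>0.15$. With probability at least $0.1$, the change in score at that point is therefore at most
$$-\tau\sqrt\xi\,s/2+240\tau^2s=-\xi s/3840 .$$
Hence, with probability at least $1/20$, this happens at a fraction $1/20$ or more of these points. That is at least $\xi|X|/160$ points.

The procedure checks the required conclusion and fails if it does not hold. It may also reject draws with $\|G\|^2>120s$. This does not affect the bound and keeps the numbers in later calls polynomially bounded. ∎

**Lemma 4.** *For $\xi,\gamma\in(0,1)$ there is $N=N(\xi,\gamma,K)$ with the following property. Given $X$, $\theta_0\in\Theta_{2K}$ and $a>0$, one can discard at most $\xi|X|$ points and partition the rest into at most $N$ pieces $P$, with parameters $\theta_P$. Each piece is of one of two kinds:*

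- *Exhausted: $\ell_{\theta_P}\le\ell_{\theta_0}-2a$ on $P$.*
- *Stable: for every $\bar\theta\in\Theta_{2K}$, all but at most $\xi|P|$ points of $P$ satisfy*
$$\ell_{\bar\theta}(x)\ge\ell_{\theta_P}(x)-\gamma a+J(\theta_P,\bar\theta)/4 .$$

*For failure probability $\delta'$, this takes $O_{\xi,\gamma,K}(\log(2/\delta'))$ calls to Lemma 3.*

*Proof.* Let $\lambda_j=1+\log(4K^2)+j$ and $s_j=\gamma a/(2\lambda_j)$. The harmonic series diverges, so some $j^*=j^*(\xi,\gamma,K)$ satisfies $c\sum_{j<j^*}s_j\ge2a$.

Grow a tree with root $(X,\theta_0)$. At a node $(Y,\theta)$ of depth $j<j^*$, apply Lemma 3 with $s_j$ to the points of $Y$ not yet given to a child. Repeat the call enough times to amplify its success probability.

- On success, the improved points form a child with the returned parameter, and we continue with the remainder.
- If every repetition fails, the remainder becomes a piece with parameter $\theta$.
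- If the remainder falls to at most $(\xi/j^*)|Y|$ points, discard it.

Nodes of depth $j^*$ also become pieces. They are exhausted by the choice of $j^*$.

Each node has at most $1+c^{-1}\log(j^*/\xi)$ children, so the tree has bounded size. Each depth discards at most $(\xi/j^*)|X|$ points.

At depth $j$ we have $A\succeq2^{-j}I/(2K)$, so $\bar A\preceq e^{\lambda_j}A$ for all $\bar\theta\in\Theta_{2K}$. If a remainder is not stable, Lemma 2 with $t=\gamma a$ supplies the hypothesis of Lemma 3. By a union bound over the calls, with probability at least $1-\delta'$ every remainder that becomes a piece is stable. ∎

### B.2 Comparing parameters

Part (c) of the next lemma turns the parameter of a piece back into a well-conditioned one.

**Lemma 5.** *Let $\eta=1/(4K^2)$. There is $C_K\ge1$, depending only on $K$, such that the following hold for all $\theta^*\in\Theta_K$.*

*(a) For $\theta\in\Theta_{2K}$ there is $\bar\theta\in\Theta_{2K}$ with $\ell_{\bar\theta}\le(1+\eta)\ell_{\theta^*}-\eta\ell_\theta+C_K|\theta-\theta^*|^2$ everywhere.*

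*(b) For $\theta_1,\theta_2\in\Theta_{2K}$ there is $\bar\theta\in\Theta_{2K}$ with $\ell_{\bar\theta}\le\frac12(\ell_{\theta_1}+\ell_{\theta_2})-|\theta_1-\theta_2|^2/C_K$ everywhere.*

*(c) Let $\theta=(\mu,A)$ be arbitrary. Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalues outside $[1/(2K),2K]$. Define*
$$\theta^x=\big(\mu+\Pi(x-\mu),\ A(I-\Pi)+\Pi\big),\qquad\theta^\circ=\big(\mu^*,\ A^*-\Pi/(2K)\big).$$
*Both lie in $\Theta_{2K}$, and for every $x$,*
$$|\theta^x-\theta^*|^2\le C_K\Big(J(\theta,\theta^*)+\big(\ell_{\theta^*}(x)-\ell_{\theta^\circ}(x)\big)_+\Big).$$

*Proof.* Write $Q_\theta(x)=(x-\mu)^\top A(x-\mu)$. On matrices with spectrum in $[1/(2K),2K]$, the Hessian of $-\log\det$, in the Frobenius inner product, has eigenvalues between $1/(4K^2)$ and $4K^2$.

(a) The matrix $\bar A=(1+\eta)A^*-\eta A$ has spectrum in $[1/(2K),2K]$. Put $\Delta=\mu-\mu^*$. Completing the square gives $\bar\mu$ with
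$$(1+\eta)Q_{\theta^*}-\eta Q_\theta=Q_{\bar\theta}-\eta\Delta^\top A\Delta-\eta^2\Delta^\top A\bar A^{-1}A\Delta .$$
The last two terms are $O_K(|\Delta|^2)$. Moreover,
$$(1+\eta)\log\det A^*-\eta\log\det A-\log\det\bar A=O_K(\|A-A^*\|_F^2),$$
because the terms of order zero and one in the expansion at $A^*$ cancel.

(b) Take $\bar A=(A_1+A_2)/2$ and complete the square. Then $\frac12(Q_{\theta_1}+Q_{\theta_2})=Q_{\bar\theta}+\nu$, where the minimum value $\nu$ is at least $|\mu_1-\mu_2|^2/(8K)$. Strong convexity of $-\log\det$ supplies the Frobenius term.

(c) Membership in $\Theta_{2K}$ is clear. Work in an eigenbasis of $A$, with eigenvalues $a_i$, and write $J=J(\theta,\theta^*)$. For symmetric $Y$, the quantity $\operatorname{tr}(M^{-1}YM^{-1}Y)$ decreases as $M\succ0$ increases. Since $A^*\preceq KI$ and $(A^*)^{-1}\preceq KI$,
$$J\ge\sum_{i,j}\frac{(A-A^*)_{ij}^2}{(a_i+K)(a_j+K)}+\sum_i\frac{(\mu-\mu^*)_i^2}{a_i^{-1}+K}.$$
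Each index in the range of $\Pi$ contributes a diagonal term of at least $1/(16K^4)$. So $r=\operatorname{rank}\Pi\le16K^4J$. The other indices give
$$\|(I-\Pi)(A-A^*)(I-\Pi)\|_F^2\le9K^2J,\qquad|(I-\Pi)(\mu-\mu^*)|^2\le3KJ .$$
The matrix part of $\theta^x-\theta^*$ has operator norm at most $2K$. Its remaining $r$ rows and columns therefore add at most $8K^2r$ to its squared Frobenius norm.

The remaining part of the difference of centers is $\Pi(x-\mu^*)$. The matrix $(A^*)^{-1/2}\Pi(A^*)^{-1/2}/(2K)$ has rank $r$ and norm at most $1/2$. Hence
$$\ell_{\theta^*}(x)-\ell_{\theta^\circ}(x)\ge\frac{|\Pi(x-\mu^*)|^2}{2K}-r\log2 .$$
Adding the bounds proves (c). ∎

### B.3 One round

Let $X$ be the sample and $n=|X|$. Call $\theta^*\in\Theta_K$ *heavy* if $E_{\theta^*}(0)\setminus T$ contains more than $\epsilon n$ sample points. Enlarging $T$ creates no new heavy parameters.

A list $\mathcal L\subset\Theta_{2K}$ is *$\Lambda$-accurate* if $|\mathcal L|\le4/\epsilon$ and every heavy $\theta^*$ is within squared distance $\Lambda$ of a member. A round turns a $\Lambda$-accurate list into a $\Lambda/2$-accurate one.

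Set
$$\xi=\epsilon^2/30,\qquad w=(10C_K^2+2)/\eta,\qquad a_i=2^i\cdot4C_K\Lambda/\eta,\qquad t_i=\gamma a_i .$$
Here $\gamma\le\eta/8$ depends only on $K$ and is small enough that
$$2C_K(w+12)\,t_0\le\Lambda/2.\tag{4}$$

**Partitioning.** Let $h(x)=\min_{\theta\in\mathcal L}\ell_\theta(x)$. For $\theta^*\in\Theta_K$, the set $E_{\theta^*}(0)$ lies within distance $r_0=\sqrt{Kd(1+\log K)}$ of $\mu^*$. If $\theta^*$ is heavy, it follows that
$$h\le4K(r_0^2+\Lambda)+d\log(2K)\quad\text{on }E_{\theta^*}(0).\tag{5}$$
For this round, ignore all sample points that violate the bound in (5). The *shell* of a remaining point is the least $i\ge0$ with $h(x)\le a_i$.

Group the points by their shell $i$ and a minimizing member $\theta_0\in\mathcal L$. Apply Lemma 4 to each group with $a=a_i$. For every resulting piece, add $E_{\theta_P}(-t_i)$ to $T$.

Exhausted pieces now lie in $T$, since $\ell_{\theta_P}\le-a_i$ on them. Points of a stable piece that lie outside $T$ have $\ell_{\theta_P}>-t_i$. We obtain the following property.

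> $(\star)$ Assign any $\bar\theta_P\in\Theta_{2K}$ to each stable piece $P$. Then all but at most $2\xi n$ of the non-ignored points outside $T$ lie in a stable piece and satisfy
> $$\ell_{\bar\theta_P}(x)>-2t_i+J(\theta_P,\bar\theta_P)/4,$$
> where $P$ and $i$ are the piece and shell of $x$.

**The new list.** Let $X_0$ consist of the points of shell $0$ outside $T$. The *candidates* are the parameters $\theta_P^x$ of Lemma 5(c), for $x\in X_0$ lying in a stable piece $P$. The *support* of a candidate $\theta$ is $\{x\in X_0:\ell_\theta(x)\le wt_0\}$.

Keep the candidates whose support has at least $\epsilon n/2$ points. The new list is a maximal subfamily of these with pairwise squared distances greater than $C_K(w+2)t_0$.

**The list is short.** Take two members. By Lemma 5(b), some $\bar\theta\in\Theta_{2K}$ has $\ell_{\bar\theta}\le-2t_0$ on the intersection of their supports. By $(\star)$, that intersection has at most $2\xi n$ points. If there were $m=\lceil4/\epsilon\rceil\le5/\epsilon$ members, their supports would cover at least $m\epsilon n/2-m^2\xi n>n$ points. So the list has at most $4/\epsilon$ members.

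**The list is accurate.** Let $\theta^*$ be heavy for the enlarged $T$, and let $X^*=X\cap E_{\theta^*}(0)\setminus T$. By (5), no point of $X^*$ was ignored. We proceed in three steps.

First, apply Lemma 5(a) to $\theta^*$ and a member of the old list within squared distance $\Lambda$. The resulting $\bar\theta$ has $\ell_{\bar\theta}\le-\eta h+C_K\Lambda$ on $X^*$. In a shell $i\ge1$, this is at most $-\eta a_i/2+\eta a_i/4\le-2t_i$. By $(\star)$,
$$|X^*\setminus X_0|\le2\xi n.\tag{6}$$

Second, apply $(\star)$ with $\bar\theta_P=\theta^*$. Apply it again with $\bar\theta_P$ equal to the parameter $\theta^\circ$ that Lemma 5(c) builds from $\theta_P$ and $\theta^*$. Since $6\xi<\epsilon$, some $x\in X^*\cap X_0$ satisfies both conclusions. As $\ell_{\theta^*}(x)\le0$, they give
$$J(\theta_P,\theta^*)\le8t_0,\qquad\ell_{\theta^*}(x)-\ell_{\theta^\circ}(x)\le2t_0 .$$
By Lemma 5(c), the candidate $\hat\theta=\theta_P^x$ has $|\hat\theta-\theta^*|^2\le10C_Kt_0$.

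Third, apply Lemma 5(a) to $\theta^*$ and $\hat\theta$. At points of $X^*\cap X_0$ outside the support of $\hat\theta$, the resulting $\bar\theta$ has
$$\ell_{\bar\theta}\le-\eta wt_0+10C_K^2t_0=-2t_0 .$$
By $(\star)$ there are at most $2\xi n$ such points. Together with (6), this shows that the support has at least $(\epsilon-4\xi)n\ge\epsilon n/2$ points. So $\hat\theta$ is kept.

By maximality, some member of the new list is within squared distance $C_K(w+2)t_0$ of $\hat\theta$. By (4), it is within squared distance $\Lambda/2$ of $\theta^*$.

### B.4 Starting and stopping

Start with $T=\emptyset$. Call a sample point *dense* if more than $\epsilon n$ sample points lie within distance $2r_0$ of it. Choose a maximal set of dense points at mutual distances greater than $4r_0$. It has at most $1/\epsilon$ members.

Every heavy $\theta^*$ has a dense point within $r_0$ of its center, and hence a chosen point within $5r_0$. So the parameters $(x,I)$ of the chosen points form a $\Lambda$-accurate list for every $\Lambda\ge25r_0^2+K^2d$.

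Let $\Lambda_0\ge1$ be a constant to be fixed. Begin at the least $\Lambda=2^j\Lambda_0$, $j\ge0$, that meets this bound. Run rounds down to and including $\Lambda=\Lambda_0$. By (1),
$$\operatorname{vol}(T)\le V\cdot\frac{4N}\epsilon\sum_{i,j\ge0}\exp\big(-2^{i+j+1}\gamma C_K\Lambda_0/\eta\big).$$
None of $N,\gamma,C_K,\eta$ depends on $\Lambda_0$ or $d$. So we can fix $\Lambda_0=\Lambda_0(\epsilon,K)$ such that $\operatorname{vol}(T)\le\epsilon V$.

There are $O(\log2d)$ rounds, and by (5) each has $O(\log2d)$ shells. Thus $T$ is a union of $O_{\epsilon,K}(\log^22d)$ ellipsoids.

Let the $U_j$ be the sets $E_\theta(a_0)$, where $a_0=4C_K\Lambda_0/\eta$ and $\theta$ ranges over the list that *entered* the last round. There are at most $4/\epsilon$ of them. Each has volume at most $Ve^{a_0/2}$, and together they contain shell $0$ of that round. Use (6) for heavy parameters and the definition of heaviness for the others. For every $\theta^*\in\Theta_K$, at most $\epsilon n$ sample points then lie in
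$$E_{\theta^*}(0)\setminus\big(T\cup\textstyle\bigcup_jU_j\big).$$

These sets are Boolean combinations, of one fixed form, of $m=O_{\epsilon,K}(\log^22d)$ quadratic inequalities. They belong to a class of VC dimension $O(d^2m\log2m)=O_{\epsilon,K}(d^3)$. By uniform convergence, with the stated sample size they all have $D_0$-mass at most $2\epsilon$, except with probability $\delta/2$.

Divide the other $\delta/2$ among the calls to Lemma 4. Each semidefinite program has size polynomial in $d$ and $n$ with an absolute exponent, which gives the running time. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

## C. Proof for Corollary 1

If $1-\beta\le\epsilon$, return the empty set. Otherwise put $\epsilon'=\epsilon/5$. Draw a sample on which all ellipsoids and all single points have empirical mass within $\epsilon'$ of their true mass. If one point has empirical mass at least $1-\beta-\epsilon'$, return it.

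If not, let $V_0$ be the infimal volume of a $\kappa$-ellipsoid with empirical mass at least $1-\beta-\epsilon'$. It is at most the infimum in the corollary. It is also the infimal volume of a $\kappa$-ellipsoid containing one particular subset of the sample, which has some diameter $\Delta>0$. So $V_0$ lies between the volumes of the balls of radii $\Delta/(2\kappa)$ and $\Delta$.

Trying every pairwise sample distance as $\Delta$, we can list polynomially many powers of $1+\epsilon$, one of which lies in $(V_0,(1+\epsilon)V_0]$. For that budget, Theorem 1 with $k=1$ and accuracy $\epsilon'$ returns a set of mass at least $1-\beta-3\epsilon'$.

Run Algorithm 1 for every listed budget, and estimate the mass of each output to within $\epsilon'$ on fresh data. Among the outputs with estimated mass at least $1-\beta-4\epsilon'$, return the one with the smallest budget. Its volume is at most $(1+\epsilon)V_0$ and its mass is at least $1-\beta-\epsilon$. A union bound over the runs gives the stated confidence. ∎
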